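# A Short Proof of Exact Recovery for ℓ¹ Orthogonal Regression on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Outlier-Robust Orthogonal Regression on Manifolds* gives geometric conditions under which ℓ¹ minimization over a submanifold of the sphere returns the normal vector of the inliers. We give a short, self-contained proof. The idea is to leave a putative minimizer in the tangent direction that points toward the ground truth, and to read the signs of the residuals after moving. The proof then reduces to one identity and one use of the Cauchy–Schwarz inequality, with no subdifferential calculus. It also gives more than the original statement: the outliers need not be in general position, and a dimension-dependent term drops out of the conditions.

## 1 Introduction

Let $\mathcal Y\in\mathbb R^{D\times L}$ be a data matrix and let $\mathcal M$ be a submanifold of $\mathbb S^{D-1}$. Suppose that $N$ columns of $\mathcal Y$, the *inliers*, are orthogonal to an unknown $b^*\in\mathcal M$. The other $M$ columns are *outliers*. We ask when $b^*$ is recovered, up to sign, by solving

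$$\min_b\ f(b):=\|\mathcal Y^\top b\|_1\quad\text{s.t.}\quad b\in\mathcal M. \tag{OR²-ℓ¹}$$

**The Recovery Theorem.** Anonymous (n.d.), cited below as [OR²], answers this question for general $\mathcal M$, with essential matrices and rotations as motivating examples. Its strongest recovery result is its Theorem 2. Its Theorem 1 is a closed-form consequence, and its Theorem 3 is an accompanying angle bound.

**Contributions.** We prove all three results, keeping their numbering.

- *Simpler proof*: Nearly all the work in the original proof lies in an analysis of critical points ([OR², Lemma 6]). We replace it by the identity (8) and the elementary inequality (10).
- *Weaker hypotheses*: We drop the general position assumption on the outliers and the additive term $D/M$ in the outlier quantity. We also replace the implicit equation for the angle in Theorem 2 by an inequality.

## 2 Prior Art: Proofs of Exact Recovery

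**On the Sphere and the Grassmannian.** Zhu et al. (2018) treat $\mathcal M=\mathbb S^{D-1}$ in two stages. A comparison of objective values places a minimizer near the truth, and a first-order argument excludes nearby points other than the truth. For the second stage, they pair a vanishing Riemannian subgradient with the direction of the great circle toward the truth. Maunu et al. (2019) use such a direction on the Grassmannian, and the Riemannian regularity condition of Zhu et al. (2019) concerns a similar inner product. We borrow both the two-stage plan and the idea of moving toward the truth.

Zero residuals need care in these arguments. Maunu et al. (2019) work with sums that omit them. Zhu et al. (2018, §2.1) point out that testing one subderivative at a non-smooth point is insufficient, and they control all the others through general position, at the price of the term $D/M$.

**On a General Manifold.** The great circle toward $b^*$ need not be tangent to $\mathcal M$, so the spherical argument does not apply as it stands. The only earlier proof we know, that of [OR²], compares norms instead. In the equation numbering of that paper, it has four steps:

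1. Invoke a non-smooth optimality condition on $\mathcal M$, with set-valued signs, in (35).
2. Expand and bound the squared norm of the projected inlier subgradient, in (37)–(50).
3. Count the outliers with zero residual by general position and bound their contribution, in (51)–(56).
4. Equate the two norms and extract a threshold angle, in (57)–(58).

In our proof a linear identity replaces the norm computations in steps 2 and 4. Steps 1 and 3 are avoided because signs are evaluated along a curve leaving the minimizer. Obtaining first-order information from nearby points is a standard idea of non-smooth analysis (Clarke, 1983), but we use no result from that theory.

## 3 Formulation

Write $\mathcal X=[x_1,\dots,x_N]$ for the inliers and $\mathcal O=[o_1,\dots,o_M]$ for the outliers. All $L=N+M$ points are unit vectors, and each $x_j$ lies in $\mathcal H:=(b^*)^\perp$. Nothing more is assumed about the outliers.

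**Assumption 1** (Manifold)**.** $\mathcal M$ is a $C^1$ submanifold of $\mathbb S^{D-1}$, without boundary, that contains $b^*$.

**Notations.** For $z\in\mathcal M$, let $\varphi(z):=\arccos|\langle z,b^*\rangle|\in[0,\pi/2]$ be the principal angle between $z$ and $b^*$, as in [OR², (64)]. Let $P_z$ and $Q_z$ be the orthogonal projections onto $T_z\mathcal M$ and $(T_z\mathcal M)^\perp\cap z^\perp$, respectively. Their ranges are orthogonal, and since $T_z\mathcal M\subset z^\perp$,

$$P_z+Q_z=I-zz^\top .$$

With the ordinary sign function, for which $\operatorname{sign}(0)=0$, put

$$u(z):=\sum_{j=1}^N\operatorname{sign}(x_j^\top z)\,x_j,\qquad v(z):=\sum_{j=1}^M\operatorname{sign}(o_j^\top z)\,o_j .$$

*Remark 1.* We use only two properties of a manifold: each tangent vector is the velocity of a curve in $\mathcal M$, and $P_z$ is continuous in $z$.

## 4 Theoretical Analysis

We recall the quantities of [OR²] in §4.1 and state the theorems in §4.2. The complete proofs are in Appendix A.

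### 4.1 Geometric Quantities

There is nothing to prove if $\mathcal M\subset\{\pm b^*\}$, so we exclude this case. With $\Pi_{\mathcal H}$ the orthogonal projection onto $\mathcal H$, define

$$c_{\rm in}:=\frac1N\inf_{z\in\mathcal M\setminus\{\pm b^*\}}\frac{\|\mathcal X^\top\Pi_{\mathcal H}z\|_1}{\|\Pi_{\mathcal H}z\|_2}.$$

The statements in [OR²] divide by $c_{\rm in}$, so we take $c_{\rm in}>0$ throughout. Since $\mathcal X^\top\Pi_{\mathcal H}z=\mathcal X^\top z$ and $\|\Pi_{\mathcal H}z\|_2=\sin\varphi(z)$, the definition gives

$$\|\mathcal X^\top z\|_1\ge Nc_{\rm in}\sin\varphi(z)\qquad\text{for all }z\in\mathcal M. \tag{1}$$

Let $c_{\rm out,min}$ and $c_{\rm out,max}$ be the minimum and maximum of $\frac1M\|\mathcal O^\top z\|_1$ over $\mathbb S^{D-1}$, and let $\Delta:=c_{\rm out,max}-c_{\rm out,min}$. Finally, set

$$\gamma_{{\rm in},\theta}:=\frac1N\sup_{z\in\mathcal M,\ \varphi(z)\le\theta}\|Q_zu(z)\|_2,\qquad \eta_{\rm out}:=\frac1M\sup_{z\in\mathcal M}\|P_zv(z)\|_2, \tag{2}$$

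and $\gamma_{\rm in}:=\sup_{\theta\in(0,\pi/2]}\gamma_{{\rm in},\theta}$. If there are no outliers, all outlier quantities are read as zero.

*Remark 2.* The conditions in [OR²] use a larger quantity $\bar\eta_{\rm out}\ge\eta_{\rm out}+D/M$. Also, if the symbol $\operatorname{sgn}(0)$ in that paper is allowed to range over $[-1,1]$, then $\gamma_{{\rm in},\theta}$ can only increase. Increasing either quantity makes the conditions below more restrictive, so our theorems imply the original ones under either sign convention.

### 4.2 Recovery Guarantees

**Theorem 1.** *Problem* (OR²-ℓ¹) *has no global minimizer other than $\pm b^*$ if*

$$M^2\left(\Delta^2+\eta_{\rm out}^2\right)+N^2\gamma_{\rm in}^2<N^2c_{\rm in}^2. \tag{3}$$

With $\bar\eta_{\rm out}$ in place of $\eta_{\rm out}$, this is condition (17) of [OR²]. The main theorem needs control of $\gamma_{{\rm in},\theta}$ at one angle only.

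**Theorem 2.** *Problem* (OR²-ℓ¹) *has no global minimizer other than $\pm b^*$ if some $\theta\in[0,\pi/2]$ satisfies*

$$\sin\theta>\frac{M\Delta}{Nc_{\rm in}}, \tag{4}$$

$$N^2c_{\rm in}^2\cos^2\theta-N^2\gamma_{{\rm in},\theta}^2\ \ge\ M^2\eta_{\rm out}^2. \tag{5}$$

To obtain Theorem 2 of [OR²], take $\theta$ to be the solution of its equation (20), which is (5) with equality and with $\bar\eta_{\rm out}$ in place of $\eta_{\rm out}$. Then (5) holds by Remark 2, and (4) is its condition (18). Its condition (19) is not needed.

**Theorem 3.** *Each global minimizer $b$ of* (OR²-ℓ¹) *satisfies*

$$\sin\varphi(b)\le\frac{M\Delta}{Nc_{\rm in}}. \tag{6}$$

*Example 1.* The hypotheses above are strictly weaker than the original ones. Take $\mathcal M=\mathbb S^1$, $b^*=e_2$, two inliers $\pm e_1$, and one outlier $e_2$. Then $c_{\rm in}=\Delta=\eta_{\rm out}=1$ and $\gamma_{\rm in}=0$, so (3) reads $2<4$. On the other hand, $M\bar\eta_{\rm out}=3>2=Nc_{\rm in}$, so neither exact recovery theorem of [OR²] applies.

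## 5 Conclusion and Discussion

Exact recovery on a manifold follows from testing a single direction, the tangent projection of the ground truth. The identity (8) also explains the form of the conditions. The inliers pull toward $b^*$, and two errors can oppose them: the tangential part of the outlier sum and the normal part of the inlier sum. These errors are orthogonal, which is why $M\eta_{\rm out}$ and $N\gamma_{{\rm in},\theta}$ combine as a sum of squares.

We have addressed only the minimizers. The convergence rates for algorithms in [OR², Theorems 4 and 5] are separate results, which we neither use nor reprove.

## References

Anonymous. Outlier-robust orthogonal regression on manifolds. Manuscript under double-blind review, n.d. Cited as [OR²].

Frank H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

Tyler Maunu, Teng Zhang, and Gilad Lerman. A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research*, 20, 2019. arXiv:1706.03896.

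Zhihui Zhu, Yifan Wang, Daniel P. Robinson, Daniel Q. Naiman, René Vidal, and Manolis C. Tsakiris. Dual principal component pursuit: Probability analysis and efficient algorithms. arXiv:1812.09924, 2018. Preliminary version in *Advances in Neural Information Processing Systems*, 2018.

Zhihui Zhu, Tianyu Ding, Daniel P. Robinson, Manolis C. Tsakiris, and René Vidal. A linearly convergent method for non-smooth non-convex optimization on the Grassmannian with applications to robust subspace and dictionary learning. In *Advances in Neural Information Processing Systems*, 2019.

## A Proofs

Put $R_\theta:=\big(N^2\gamma_{{\rm in},\theta}^2+M^2\eta_{\rm out}^2\big)^{1/2}$, so that (5) reads $Nc_{\rm in}\cos\theta\ge R_\theta$.

**Lemma 4.** *If $b$ is a local minimizer of* (OR²-ℓ¹) *and $0<\varphi(b)<\theta\le\pi/2$, then*

$$Nc_{\rm in}\cos\varphi(b)\le R_\theta. \tag{7}$$

*Proof.* Choose $n\in\{\pm b^*\}$ with $\langle b,n\rangle>0$. Every $z\in\mathcal M$ close enough to $b$ satisfies $\varphi(z)<\theta$ and $\langle z,n\rangle=\cos\varphi(z)$.

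**The slope toward the ground truth.** Fix such a $z$, and drop it from the notation for $u,v,P,Q,\varphi$. Let

$$w:=(P+Q)n=n-z\cos\varphi .$$

Then $\|w\|_2=\sin\varphi$ and $Pn=Pw=w-Qw$. Since $\langle u,n\rangle=0$ and $\langle u,z\rangle=\|\mathcal X^\top z\|_1$,

$$\langle u+v,Pn\rangle=\langle u,w-Qw\rangle+\langle v,Pw\rangle=\langle Pv-Qu,\,w\rangle-\|\mathcal X^\top z\|_1\cos\varphi. \tag{8}$$

The vectors $Pv$ and $Qu$ are orthogonal, so $\|Pv-Qu\|_2\le R_\theta$ by (2). Writing $g:=u+v$, the Cauchy–Schwarz inequality and (1) give

$$\langle g(z),P_zn\rangle\le\big(R_\theta-Nc_{\rm in}\cos\varphi(z)\big)\sin\varphi(z). \tag{9}$$

**Leaving the minimizer.** By the definition of the signs, $\langle g(z),z\rangle=f(z)$ and $\langle g(z),b\rangle\le f(b)$. Hence, for all $z\in\mathcal M$ near $b$,

$$\langle g(z),z-b\rangle\ge f(z)-f(b)\ge0. \tag{10}$$

Take a $C^1$ curve $z_t$ in $\mathcal M$ with $z_0=b$ and initial velocity $P_bn$ (a constant curve if this vector is zero). As $t\downarrow0$, both $(z_t-b)/t$ and $P_{z_t}n$ tend to $P_bn$, while $\|g(z_t)\|_2\le L$. Therefore (10) and (9) yield

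$$0\le\Big\langle g(z_t),\frac{z_t-b}{t}\Big\rangle=\langle g(z_t),P_{z_t}n\rangle+o(1)\le\big(R_\theta-Nc_{\rm in}\cos\varphi(z_t)\big)\sin\varphi(z_t)+o(1).$$

Let $t\downarrow0$ and divide by $\sin\varphi(b)>0$ to obtain (7). □

*Proof of Theorem 3.* This is the comparison of values used in [OR²]. By (1) and the optimality of $b$,

$$Nc_{\rm in}\sin\varphi(b)+Mc_{\rm out,min}\le f(b)\le f(b^*)=\|\mathcal O^\top b^*\|_1\le Mc_{\rm out,max}.\qquad\square$$

*Proof of Theorem 2.* A global minimizer $b$ has $\varphi(b)<\theta$ by (6) and (4). If $\varphi(b)>0$, then Lemma 4 and (5) give

$$Nc_{\rm in}\cos\varphi(b)\le R_\theta\le Nc_{\rm in}\cos\theta,$$

which contradicts $\varphi(b)<\theta$. Thus $\varphi(b)=0$, that is, $b=\pm b^*$. □

*Proof of Theorem 1.* Let $R:=(N^2\gamma_{\rm in}^2+M^2\eta_{\rm out}^2)^{1/2}$. By (3) we have $R<Nc_{\rm in}$, so we may set $\theta:=\arccos\big(R/(Nc_{\rm in})\big)$. Then (5) holds because $R\ge R_\theta$. Condition (4) holds because $N^2c_{\rm in}^2\sin^2\theta=N^2c_{\rm in}^2-R^2>M^2\Delta^2$ by (3). Theorem 2 now applies. □
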